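\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{LStheorem}{Theorem (Lai and Shen)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}
\def\bfb{\mathbf{b}}
\def\bfr{\mathbf{r}}
\def\bfh{\mathbf{h}}
\def\bfw{\mathbf{w}}
\def\bfe{\mathbf{e}}
\def\bPhi{\mathbf{\Phi}}
\def\bphi{\boldsymbol{\phi}}

\begin{document}
\title{A Short Proof of Exact Recovery for the\\ Quasi-Orthogonal Matching Pursuit Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of the theorem of Lai and Shen that quasi-orthogonal
matching pursuit (QOMP) recovers an $s$-sparse signal within $s$ iterations when the mutual
coherence satisfies $\mu\le 1/(5s)$. The proof rests on one observation: in the best pair of
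columns, the column with the larger coefficient is an ordinary OMP choice for a $2s$-sparse
signal. No projection onto a pair is computed or estimated, and no limit is taken. The argument
works for matrices of every size under the weaker condition $\mu<1/(4s-1)$. As supplements, we
treat noisy measurements and show that the optimal noiseless condition is $\mu<1/(2s-1)$.
\end{abstract}

\section{Introduction}
We consider the following problem from compressive sensing. A signal $\bfx\in\mathbb{R}^n$ has an
unknown support $S$ with $|S|\le s$, and is to be recovered from $\bfb=\bPhi\bfx$. The sensing
matrix $\bPhi=[\bphi_1,\dots,\bphi_n]\in\mathbb{R}^{m\times n}$ has nonzero columns, and $m<n$.
An index is \emph{correct} if it lies in $S$ and \emph{wrong} otherwise. The \emph{mutual
coherence} of $\bPhi$ is
\[
\mu=\max_{i\ne j}\frac{|\bphi_i^\top\bphi_j|}{\|\bphi_i\|\,\|\bphi_j\|},
\]
where $\|\cdot\|$ is the Euclidean norm.

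Orthogonal matching pursuit (OMP) selects, in each iteration, the single column that best fits
the current residual. The QOMP algorithm of Lai and Shen \cite[Algorithm 3]{LS} selects the best
pair instead. We state it with a budget of $s$ iterations. Here $\bPhi_T$ is the submatrix with
columns in $T$, the symbol $\dagger$ denotes the pseudo-inverse, and ties are broken arbitrarily.

\medskip\noindent
\begin{minipage}{\textwidth}
\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1:} Quasi-Orthogonal Matching Pursuit (QOMP)\\[-1.2ex]
\rule{\textwidth}{0.4pt}\\
\textbf{Input:} $\bPhi$, $\bfb$, $s$, and a tolerance $\epsilon$ (zero if there is no noise).\\
\textbf{Initialization:} $T=\emptyset$, $\bfr=\bfb$, $k=0$.\\
\hspace*{1em}\textbf{while} $k<s$ and $\|\bfr\|>\epsilon$\\
\hspace*{3em}$k=k+1$;\\
\hspace*{3em}choose distinct $i,j\notin T$ and $u,v\in\mathbb{R}$ minimizing
$\|\bfr-u\bphi_i-v\bphi_j\|$;\\
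\hspace*{3em}$T=T\cup\{i,j\}$;\quad $\bfr=\bfb-\bPhi_T\bPhi_T^\dagger\bfb$;\\
\hspace*{1em}\textbf{end}\\
\textbf{Output:} $T$ and $\hat\bfx$, where $\hat\bfx_T=\bPhi_T^\dagger\bfb$ and
$\hat\bfx_{T^c}=\mathbf{0}$.\\[-1.2ex]
\rule{\textwidth}{0.4pt}
\end{minipage}

\medskip
The main result of \cite{LS}, given there as Theorems 1 and 2, is the following.

\begin{LStheorem}
Let $f(m)\to\infty$ and $f(m)=o(\sqrt m)$. Assume $\mu\le 1/f(m)$ and $2\le s\le f(m)/5$.
Then, for large $m$, the first pair chosen by QOMP contains a correct index, and QOMP recovers
$\bfx$ exactly within $s$ iterations.
\end{LStheorem}

\noindent
These hypotheses give $\mu\le 1/(5s)$. We shall use only the weaker condition
\begin{equation}\label{cond}
(4s-1)\mu<1 .
\end{equation}

For algorithms that select one column at a time, coherence conditions are well understood.
In \cite{Tropp}, Tropp showed that OMP succeeds if $\mu<1/(2s-1)$. In \cite{WS}, Wang and Shim
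gave a simple inductive proof, in which each residual is viewed as the measurement of a new sparse
signal. Noisy versions were obtained by Donoho, Elad and Temlyakov \cite{DET} and by Cai and Wang
\cite{CW}. In \cite{HSIG}, Herzet, Soussen, Idier and Gribonval showed that OMP, started from $g$
correct and $b$ wrong indices, succeeds if $\mu<1/(2s-g+b-1)$.

These results do not cover the joint choice of two columns. To handle it, Lai and Shen invert the
Gram matrix of a pair and expand the projection of $\bfb$ onto its span. They bound this projection
from above for wrong pairs and from below for a pair containing the largest entry of $\bfx$, and
they compare the bounds as $m\to\infty$. For later iterations they refer back to the first one.
That step needs an additional argument, since the residual may involve up to $2s-1$ columns once
wrong indices have been selected. A coherence analysis of QOMP, applied to sparse polynomials,
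also appears in the later paper of Feng, Huang, Lai and Shen \cite{FHLS}. We have seen only the
abstract of that paper, so our comparison is with \cite{LS}.

Our approach avoids estimating projections onto pairs. We label the chosen pair so that the term
$u\bphi_i$ is the smaller one, and move this term into the data by setting $\bfh=\bfr-u\bphi_i$.
Then $j$ is an index that OMP could choose for $\bfh$. As $\bfh$ is a combination of at most $2s$
columns, $\bphi_j$ must be one of them, and this forces $j\in S$. All iterations are treated alike.

The rest of the paper is arranged as follows. The entire proof of the theorem of Lai and Shen is in
\S\ref{noiseless}. The supplements on noise (\S\ref{noisy}) and on the optimal constant
(\S\ref{sharp}) are not needed for it. We close with some comments in \S\ref{discussion}.

\section{Theoretical Analysis of Recovery}
\subsection{Recovery in the Noiseless Setting}\label{noiseless}
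Rescaling the columns, and inversely the entries of $\bfx$, does not change $\mu$, the selected
indices or the residuals. So we assume $\|\bphi_l\|=1$ for all $l$ from now on. We call $j$ an
\emph{OMP index} of a vector $\bfh$ if $|\bphi_j^\top\bfh|\ge|\bphi_l^\top\bfh|$ for all
$1\le l\le n$.

We begin with the classical fact behind the analysis of OMP \cite{Tropp,DET}, together with its
usual proof.

\begin{lemma}\label{omp}
Let $\bfz\ne\mathbf{0}$ have at most $K$ nonzero entries, where $(2K-1)\mu<1$. Then
$\bPhi\bfz\ne\mathbf{0}$, and every OMP index of $\bPhi\bfz$ lies in the support of $\bfz$.
\end{lemma}

\begin{proof}
Choose $p$ with $|z_p|=\|\bfz\|_\infty$. By the triangle inequality,
\begin{equation}\label{triangle}
|\bphi_p^\top\bPhi\bfz|\ge\bigl(1-(K-1)\mu\bigr)\|\bfz\|_\infty,
\qquad
|\bphi_l^\top\bPhi\bfz|\le K\mu\|\bfz\|_\infty\quad\text{if } z_l=0 .
\end{equation}
Both claims follow, since $1-(K-1)\mu>K\mu\ge0$.
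\end{proof}

In particular, any $2s$ columns are independent under (\ref{cond}). Hence $2s\le m<n$, and the
algorithm never runs out of columns.

The next lemma reduces QOMP to OMP. It holds for every $\bfb$ and every $\mu$. Exchanging one
column while freezing the remaining coefficients is a standard optimality test; see the
coordinate-wise minima of Beck and Eldar \cite{BE}. Within an iteration, $T$ and $\bfr$ always
denote the values before the update.

\begin{lemma}\label{exchange}
Suppose an iteration of QOMP chooses $i,j,u,v$, labelled so that $|u|\le|v|$. Then $j$ is an OMP
index of $\bfh=\bfr-u\bphi_i$.
\end{lemma}

\begin{proof}
By least squares, $\bfh-v\bphi_j$ is orthogonal to $\bphi_i$ and $\bphi_j$, while
$\bfh+u\bphi_i=\bfr$ is orthogonal to $\bphi_l$ for $l\in T$. As $|u|\le|v|$, this gives
\begin{equation}\label{old}
\bphi_j^\top\bfh=v,\qquad
|\bphi_l^\top\bfh|\le\mu|v|\le|v|\quad\text{for } l\in T\cup\{i\}.
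\end{equation}
For any other $l$, the algorithm could have chosen the pair $i,l$ with coefficients $u$ and
$c=\bphi_l^\top\bfh$. Therefore
\[
\|\bfh\|^2-v^2=\|\bfh-v\bphi_j\|^2\le\|\bfh-c\bphi_l\|^2=\|\bfh\|^2-c^2,
\]
that is, $|c|\le|v|$.
\end{proof}

The following two theorems contain the theorem of Lai and Shen.

\begin{theorem}\label{step}
Suppose $(4s-1)\mu<1$ and $\bfb=\bPhi\bfx$. Then every iteration of QOMP selects a new correct
index. More precisely, if $|u|\le|v|$, then $j\in S$.
\end{theorem}

\begin{proof}
Consider iteration $k\le s$. By induction, $T$ contains at most $k-1$ wrong indices. So
$\bfh=\bfr-u\bphi_i$ equals $\bPhi\bfz$ for some $\bfz$ supported in $S\cup T\cup\{i\}$, a set of
at most $s+k\le2s$ indices. Also $\bfh\ne\mathbf{0}$, since otherwise $v=0$ by (\ref{old}), hence
$u=0$ and $\bfr=\mathbf{0}$, and the algorithm would have stopped. By Lemma~\ref{exchange} and
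Lemma~\ref{omp} with $K=2s$, we have $j\in S\cup T\cup\{i\}$. Since $j\notin T\cup\{i\}$, it
follows that $j\in S$.
\end{proof}

\begin{theorem}\label{main}
Under the same hypotheses, QOMP returns $\hat\bfx=\bfx$ after at most $s$ iterations.
\end{theorem}

\begin{proof}
Either the algorithm stops early, or it performs $s$ iterations and ends with $S\subseteq T$ by
Theorem~\ref{step}. In both cases the final residual $\bPhi(\bfx-\hat\bfx)$ is zero. The vector
$\bfx-\hat\bfx$ is supported in $S\cup T$, which has at most $2s$ elements by Theorem~\ref{step}.
So $\bfx-\hat\bfx=\mathbf{0}$ by Lemma~\ref{omp}.
\end{proof}

\begin{remark}
The pseudocode in \cite{LS} excludes used columns by setting them to zero. Read literally, it may
break a tie in favor of a pair with $i=j$ or with a zeroed column. This does no harm. The optimal
fit is nonzero, because $\bfr\ne\mathbf{0}$ lies in the range of $\bPhi$ and is orthogonal to the
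used columns. So the fit is $v\bphi_j$ for one unused $j$. It is then also a minimizer in
Algorithm~1, with $u=0$ and any other unused $i$. Hence $j$, the only index added, is correct.
\end{remark}

\subsection{Recovery in the Noisy Setting}\label{noisy}
Lemma~\ref{exchange} does not depend on the form of $\bfb$, so the same proof tolerates noise.
Write $x_{\min}=\min_{l\in S}|x_l|$, and let $\bfe_l$ be the $l$-th coordinate vector.

\begin{theorem}\label{noise}
Suppose $(4s-1)\mu<1$, $\bfb=\bPhi\bfx+\bfw$ with $\|\bfw\|\le\epsilon$, and
\begin{equation}\label{snr}
x_{\min}>\frac{2\epsilon}{1-(4s-1)\mu}.
\end{equation}
Then every iteration of QOMP with tolerance $\epsilon$ selects a correct index, and the output
satisfies $S\subseteq T$ and
\[
\|\hat\bfx-\bfx\|_\infty\le\frac{\epsilon}{1-(2s-1)\mu}<\frac{x_{\min}}2 .
\]
In particular, the $|S|$ entries of $\hat\bfx$ of largest magnitude are those indexed by $S$.
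\end{theorem}

\begin{proof}
Put $\alpha=1-(2s-1)\mu$. By (\ref{snr}),
\begin{equation}\label{gap}
\alpha M-\epsilon>2s\mu M+\epsilon\qquad\text{for all } M\ge x_{\min}.
\end{equation}
Suppose fewer than $s$ iterations have been performed and each has selected a correct index, so
that $|S\cup T|\le2s-1$. Let $\bfw'$ be the component of $\bfw$ orthogonal to the range of
$\bPhi_T$. Then $\|\bfw'\|\le\epsilon$ and $\bfr=\bPhi\bfy+\bfw'$, where $\bfy$ agrees with $\bfx$
outside $T$.

If $S\subseteq T$, then $\bfr=\bfw'$ and the algorithm stops. Otherwise
$\|\bfy\|_\infty\ge x_{\min}$. Then (\ref{triangle}) and (\ref{gap}) give
$\|\bfr\|\ge\alpha\|\bfy\|_\infty-\epsilon>\epsilon$, so another pair is chosen, say with
$|u|\le|v|$. Assume that both $i$ and $j$ are wrong. Then $\bfh=\bPhi\bfz+\bfw'$, where
$\bfz=\bfy-u\bfe_i$ is $2s$-sparse, $z_j=0$, and $M=\|\bfz\|_\infty\ge x_{\min}$. For $p$ with
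$|z_p|=M$, (\ref{triangle}) and (\ref{gap}) give
\[
|\bphi_p^\top\bfh|\ge\alpha M-\epsilon>2s\mu M+\epsilon\ge|\bphi_j^\top\bfh|,
\]
which contradicts Lemma~\ref{exchange}.

By induction, the algorithm ends with $S\subseteq T$. Then $\hat\bfx-\bfx$ is $2s$-sparse, and
$\bPhi(\hat\bfx-\bfx)$ is the orthogonal projection of $\bfw$ onto the range of $\bPhi_T$. So
$\alpha\|\hat\bfx-\bfx\|_\infty\le\epsilon$ by (\ref{triangle}), and
$\epsilon/\alpha<x_{\min}/2$ by (\ref{gap}).
\end{proof}

\begin{remark}
The noisy statement \cite[Theorem 3]{LS} is printed with the hypothesis
$x_{\min}>\frac{f(m)-5s}{5f(m)}\epsilon$, which is not sufficient. For example, take
$\bfx=\frac\epsilon5(\bfe_1+\bfe_2)$ and $\bfw=\frac\epsilon5(\bphi_3+\bphi_4-\bphi_1-\bphi_2)$.
The hypothesis holds and $\|\bfw\|\le\epsilon$, but the only best pair for
$\bfb=\frac\epsilon5(\bphi_3+\bphi_4)$ is $\{3,4\}$. Presumably the reciprocal factor was intended.
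With that correction and $5s<f(m)$, the hypothesis implies (\ref{snr}), so Theorem~\ref{noise}
applies.
\end{remark}

\subsection{The Optimal Coherence Condition}\label{sharp}
So far we have discarded the factor $\mu$ in (\ref{old}). Keeping it, and examining the first
iteration separately, gives the best possible constant and saves one iteration.

\begin{theorem}\label{optimal}
Suppose $|S|=s\ge2$, $\bfb=\bPhi\bfx$ and $(2s-1)\mu<1$. Then QOMP selects two correct indices in
the first iteration and at least one in each later iteration. It returns $\hat\bfx=\bfx$ after at
most $s-1$ iterations.
\end{theorem}

\begin{proof}
By the first bound in (\ref{triangle}), any $2s$ columns are still independent.

\emph{The first iteration.} After changing signs of columns and scaling $\bfb$, we may assume
$x_l\ge0$ and $\sum_l x_l=1$. Let $x_p,x_q$ be the two largest entries, and put $\sigma=x_p+x_q$
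and $\gamma=\bphi_p^\top\bphi_q\ge-\mu$. Then $2/s\le\sigma\le1$, so $(1+\mu)\sigma>4\mu$. The
projection of $\bfb$ onto the span of $\bphi_p,\bphi_q$ has length at least
\[
\frac{(\bphi_p+\bphi_q)^\top\bfb}{\|\bphi_p+\bphi_q\|}
\ge\frac{(1+\gamma)\sigma-2\mu(1-\sigma)}{\sqrt{2(1+\gamma)}}
\ge\frac{(1+\mu)\sigma-2\mu}{\sqrt{2(1-\mu)}}
>\mu\sqrt{\frac{2}{1-\mu}},
\]
because the second expression increases with $\gamma$. On the other hand, a wrong column has
$|\bphi_l^\top\bfb|\le\mu$, and the Gram matrix of any pair has eigenvalues at least $1-\mu$. So
the projection onto two wrong columns has length at most $\mu\sqrt{2/(1-\mu)}$. Hence one of the
chosen indices is correct; call it $i$.

When $T=\emptyset$, the proof of Lemma~\ref{exchange} does not use $|u|\le|v|$. So $j$ is an OMP
index of $\bPhi(\bfx-u\bfe_i)$. The vector $\bfx-u\bfe_i$ is nonzero and supported in $S$, and
Lemma~\ref{omp} with $K=s$ gives $j\in S$.

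\emph{Iteration $k\ge2$.} By induction, $T$ contains at least $k$ correct indices. Label the chosen
pair so that $|u|\le|v|$, and put
\[
A=T\cup\{i\},\qquad a=|A|=2k-1,\qquad t=|S\setminus A|\le s-k .
\]
Note that $a\mu<1$. As in Theorem~\ref{step}, $\bfh=\bPhi\bfz$ for some $\bfz\ne\mathbf{0}$
supported in $S\cup A$. If $j$ is wrong, then $z_j=0$, so
$|v|=|\bphi_j^\top\bfh|\le\mu\|\bfz\|_1$. Sum the inequality
$|\bphi_l^\top\bfh|\ge(1+\mu)|z_l|-\mu\|\bfz\|_1$ over $l\in S\cup A$. Using (\ref{old}) on $A$
and Lemma~\ref{exchange} on $S\setminus A$, we obtain
\[
\bigl(1-(a+t-1)\mu\bigr)\|\bfz\|_1\le\sum_{l\in S\cup A}|\bphi_l^\top\bfh|
\le(a\mu+t)|v|\le(1+t)\mu\|\bfz\|_1 .
\]
Thus $1\le(a+2t)\mu\le(2s-1)\mu$, a contradiction. So $j$ is correct.

The residual therefore vanishes after at most $s-1$ iterations. At that point $\bfx-\hat\bfx$ is a
$2s$-sparse vector in the kernel of $\bPhi$, so it is zero.
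\end{proof}

\begin{remark}
A known example \cite{CWX,WS} shows that no algorithm can allow $\mu=1/(2s-1)$. The $2s$ unit
vertices of a regular simplex in $\mathbb{R}^{2s-1}$ have this coherence and sum to zero. Splitting
the sum into halves gives two different $s$-sparse signals with the same measurements.
\end{remark}

\section{Discussion and Further Questions}\label{discussion}
Lai and Shen also suggest selecting the best $N$ columns in each iteration. The proof in
\S\ref{noiseless} covers this variant when $(2Ns-1)\mu<1$. Let $v\bphi_j$ be the largest term of
the best fit, and form $\bfh$ by subtracting the other $N-1$ terms from $\bfr$. For $l\in T$ we now
have $|\bphi_l^\top\bfh|\le(N-1)\mu|v|\le|v|$, and the rest of Lemma~\ref{exchange} is unchanged.
In iteration $k$, the vector $\bfh$ involves at most $s+(N-1)k\le Ns$ columns, so Lemma~\ref{omp}
applies with $K=Ns$.

We have not determined the optimal coherence condition for $N\ge3$, or the optimal noise threshold
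for $N=2$. The statements in \cite{LS} on Gaussian matrices, concerning their coherence and the
decay of the residual, are separate from the recovery theorem. They are neither used nor reproved
here.

\begin{thebibliography}{9}

\bibitem{BE}
A. Beck and Y. C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and
algorithms, \emph{SIAM J. Optim.} 23 (2013), 1480--1509. arXiv:1203.4580.

\bibitem{CW}
T. T. Cai and L. Wang, Orthogonal matching pursuit for sparse signal recovery with noise,
\emph{IEEE Trans. Inform. Theory} 57 (2011), 4680--4688.

\bibitem{CWX}
T. T. Cai, L. Wang and G. Xu, Stable recovery of sparse signals and an oracle inequality,
\emph{IEEE Trans. Inform. Theory} 56 (2010), 3516--3522.

\bibitem{DET}
D. L. Donoho, M. Elad and V. N. Temlyakov, Stable recovery of sparse overcomplete representations
in the presence of noise, \emph{IEEE Trans. Inform. Theory} 52 (2006), 6--18.

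\bibitem{FHLS}
R. Feng, A. Huang, M.-J. Lai and Z. Shen, Reconstruction of sparse polynomials via quasi-orthogonal
matching pursuit method, \emph{J. Comput. Math.}, doi:10.4208/jcm.2104-m2020-0250.

\bibitem{HSIG}
C. Herzet, C. Soussen, J. Idier and R. Gribonval, Exact recovery conditions for sparse
representations with partial support information, \emph{IEEE Trans. Inform. Theory} 59 (2013),
7509--7524. arXiv:1305.4008.

\bibitem{LS}
M.-J. Lai and Z. Shen, A quasi-orthogonal matching pursuit algorithm for compressive sensing,
arXiv:2007.09534, 2020.

\bibitem{Tropp}
J. A. Tropp, Greed is good: algorithmic results for sparse approximation,
\emph{IEEE Trans. Inform. Theory} 50 (2004), 2231--2242.

\bibitem{WS}
J. Wang and B. Shim, A simple proof of the mutual incoherence condition for orthogonal matching
pursuit, arXiv:1105.4408, 2011.

\end{thebibliography}
\end{document}
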